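# Sharp noise thresholds for $L^p$-norms of Jacobians and of Poisson brackets on surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson bracket of two functions is built from their derivatives, yet uniformly small noise cannot make it much smaller. For the supremum norm, noise of size $\epsilon$ is known to cause a loss of order at most $\epsilon^{2/3}$. For $L^p$-norms on surfaces, Samvelyan and Zapolsky proved that the loss tends to zero. They asked for its rate, and whether any power of $\epsilon$ bounds it. We answer this question. For smooth non-commuting functions and $1<p<\infty$, the loss is asymptotically linear in $\epsilon$, and we compute the constant. For $p=1$, every exponent below one is admissible, but the exponent one is not. For $C^k$ functions, the optimal exponent is $\min\{1,p(k-1)/k\}$. For generic pairs, the linear law turns into the $2/3$-law when $p$ reaches $\epsilon^{-2/3}$. The results hold for Jacobian determinants in every dimension and give a rate for the lower semicontinuity of area.

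## 1 Introduction

Following the discovery that Poisson non-commutativity survives uniformly small perturbations (Cardin and Viterbo, 2008), the robustness of the Poisson bracket has been studied in detail for the supremum norm (Zapolsky, 2007; Entov and Polterovich, 2010; Buhovsky, 2010). Samvelyan and Zapolsky (2016) extended it to $L^p$-norms on surfaces. However, their theorem gives no rate, and they posed the rate as an open problem. The difficulty is that an integral norm sees the region where the bracket is small, and there a smooth pair can be arbitrarily degenerate.

On a surface, the bracket is a Jacobian determinant. Noisy Jacobians were studied for a different purpose by Hauger, Scholl and Kutyniok (2024), who certify that a PDE is identifiable from data. They split the error of a finite difference into a truncation term $h^m$ and a noise term $\epsilon/h$, and they trust the rank of a Jacobian when its smallest singular value exceeds this error. We apply such a test at each point, with a step $h$ adapted to the point, and bound the total contribution of the points at which it fails. This yields the optimal rates, with no assumption on the derivatives of the noise.

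## 2 Background

Let $M$ be a smooth $n$-manifold without boundary, with a smooth volume form $\Omega$. Integrals and $L^p$-norms refer to $\Omega$. The Jacobian $J_\Phi$ of a $C^1$ map $\Phi=(F_1,\dots,F_n):M\to\mathbb R^n$ is defined by
$$dF_1\wedge\dots\wedge dF_n=J_\Phi\,\Omega .$$
On a symplectic surface, $J_{(F,G)}$ equals $\{F,G\}$ up to the sign convention.

**Definition 1 (Loss).** Let $\Phi$ be compactly supported and of class $C^k$, $k\ge2$, and put $J=J_\Phi$. An *$\epsilon$-perturbation* of $\Phi$ is a $C^1$ map $\tilde\Phi$ with $|\tilde F_i-F_i|\le\epsilon$ for all $i$. Its Jacobian is denoted by $\tilde J$. Taking infima over all $\epsilon$-perturbations, we set
$$D_p(\epsilon)=\|J\|_p-\inf\|\tilde J\|_p\quad(1\le p\le\infty),\qquad \Delta_p(\epsilon)=\|J\|_p^p-\inf\|\tilde J\|_p^p\quad(1\le p<\infty).$$

For smooth $\Phi$, all perturbations constructed below are smooth and compactly supported. Our results are therefore unchanged if the infima are restricted to that class.

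For smooth pairs on surfaces, the main known results are the following.

1. $D_\infty(\epsilon)\to0$ as $\epsilon\to0$ (Zapolsky, 2007). Entov and Polterovich (2010) proved this for Poisson brackets in all dimensions.
2. $D_\infty(\epsilon)=O(\epsilon^{2/3})$, and the exponent is sharp (Buhovsky, 2010).
3. $D_p(\epsilon)\to0$ for $1\le p<\infty$ (Samvelyan and Zapolsky, 2016, Theorem 1.4).

**Question (Samvelyan and Zapolsky, 2016, Question 1.6).** What is the modulus of semicontinuity in item 3? Is there $\kappa>0$ such that $D_p(\epsilon)\le \mathrm{const}(F,G)\,\epsilon^\kappa$?

We know of no earlier answer for any finite $p$.

Two elementary facts will be used when $J\not\equiv0$. First,
$$D_p\le\frac{\Delta_p}{\|J\|_p^{p-1}},\qquad\text{and}\qquad D_p\sim\frac{\Delta_p}{p\|J\|_p^{p-1}}\quad\text{as }\Delta_p\to0. \tag{1}$$
Second, the perturbation $(1-\epsilon/\|\Phi\|_\infty)\Phi$ shows that
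$$D_p(\epsilon)\ge \epsilon\,\|J\|_p/\|\Phi\|_\infty\qquad\text{for }\epsilon\le\|\Phi\|_\infty. \tag{2}$$
Hence no exponent larger than one is possible.

## 3 Methods

Subsection 3.1 develops the basic estimates. We derive the optimal exponent in Subsection 3.2 and the exact constants in Subsection 3.3. Subsection 3.4 treats large $p$.

Put $m=k-1$ and fix a compact set $K\supset\operatorname{supp}\Phi$. Choose finitely many charts in which $\Omega=dx$, each containing the closed ball $\bar B(0,3r_0)$, such that the balls $B(0,r_0)$ cover $K$. Split $K$ into Borel pieces, each inside one of these smaller balls, and compute derivatives at a point in the chart of its piece. In Subsections 3.1 and 3.2, positive constants $c,C$ depend only on $n,k,p$, the charts, and an upper bound for the $C^k$-norm of $\Phi$.

### 3.1 Degree, Finite Differences and Singular Values

We use the area formula in the following form.

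**Theorem 1 (Federer, 1969, §3.2).** If $\Psi:M\to\mathbb R^n$ is $C^1$ and $w\ge0$ is Borel, then
$$\int_M w\,|J_\Psi|=\int_{\mathbb R^n}\sum_{\Psi(x)=y}w(x)\,dy .$$

Call $x$ *$\epsilon$-regular* if, for some $\epsilon'>\epsilon$, there is a continuous map
$$s_x:\{y:|y-\Phi(x)|_\infty<\epsilon'\}\to\{J\ne0\},\qquad \Phi\circ s_x=\mathrm{id},\quad s_x(\Phi(x))=x .$$
Since $\Phi$ is a local diffeomorphism on $\{J\neq0\}$, such a section is $C^k$. Two sections over a cube that agree at one point agree everywhere.

The *sheet* $S(x)$ is the image under $s_x$ of the closed cube $|y-\Phi(x)|_\infty\le\epsilon$. Let $J_\epsilon(x)=\min_{S(x)}|J|$ if $x$ is $\epsilon$-regular, and $J_\epsilon(x)=0$ otherwise. The $\epsilon$-regular points form an open set on which $J_\epsilon$ is continuous, so $J_\epsilon$ is Borel. With the convention $0^0=0$, define
$$R_{p,\epsilon}=|J|\big(|J|^{p-1}-J_\epsilon^{p-1}\big),\qquad E_p(\epsilon)=\int R_{p,\epsilon}.$$

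The first lemma removes the perturbation from the problem. The combination of degree and area formula comes from Zapolsky (2007) and Samvelyan and Zapolsky (2016). The latter use a fixed grid in the target, whereas we center a cube at every value.

**Lemma 1.** For $1\le p<\infty$, every $\epsilon$-perturbation satisfies
$$\int_{\{J\tilde J>0\}}|J|^{p-1}|\tilde J|\ \ge\ \|J\|_p^p-E_p(\epsilon). \tag{3}$$
Consequently, $\Delta_p(\epsilon)\le pE_p(\epsilon)$.

*Proof.* By Sard's theorem, almost every $y$ is a regular value of $\tilde\Phi$. Fix such a $y$, and let $x\in\Phi^{-1}(y)$ be $\epsilon$-regular.

The map $\tilde\Phi\circ s_x$ is within $\epsilon$ of the identity, so it has degree one at $y$ on a cube of radius slightly larger than $\epsilon$. Hence $y$ has a preimage $z$ at which the Jacobian $(\tilde J/J)\circ s_x$ is positive. Necessarily $|z-y|_\infty\le\epsilon$. The point $\tilde x=s_x(z)\in S(x)$ therefore satisfies
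$$\tilde\Phi(\tilde x)=y,\qquad J(\tilde x)\tilde J(\tilde x)>0,\qquad |J(\tilde x)|\ge J_\epsilon(x).$$
Distinct $\epsilon$-regular preimages of $y$ have disjoint sheets, so $x\mapsto\tilde x$ is injective. Thus
$$\sum_{\tilde\Phi(\tilde x)=y,\ J\tilde J>0}|J(\tilde x)|^{p-1}\ \ge\sum_{\Phi(x)=y}J_\epsilon(x)^{p-1}.$$
Integrating in $y$ and applying Theorem 1 to both sides gives (3).

Now put $a=|J|$, and let $b=\tilde J$ where $J\ge0$ and $b=-\tilde J$ elsewhere. Convexity gives
$$|b|^p\ge a^p+pa^{p-1}(b_+-a). \tag{4}$$
Integrating (4) and using (3) proves the second claim. ∎

Next we recall the classical finite difference bound, in the two-term form used by Hauger et al. (2024). Let $f\in C^m(I)$ on a compact interval $I$, with $|f|\le t$ and $|f^{(m)}|\le1$. On a subinterval of length $h$, let $P$ be the polynomial of degree less than $m$ that interpolates $f$ at $m$ equispaced nodes. The Lagrange formula gives $|P^{(j)}|\le Cth^{-j}$, and Rolle's theorem gives $|(f-P)^{(j)}|\le h^{m-j}$. Choosing $h=\min\{|I|,t^{1/m}\}$, we obtain
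$$\big(|f^{(j)}|/t\big)^{1/j}\le C\big(|I|^{-1}+t^{-1/m}\big)\quad\text{on }I,\qquad 1\le j\le m. \tag{5}$$

The following lemma integrates (5). For $j=1$, it is the known bound on the variation of $|f|^{1/m}$ (Colombini, Jannelli and Spagnolo, 1983; Ghisi and Gobbino, 2013). We need all $j$. The covering in the proof is of the type used by Fefferman and Phong (1978).

**Lemma 2.** Let $f\in C^m(\mathbb R)$ with $|f^{(i)}|\le1$ for $0\le i\le m$. For $1\le j<m$ and every interval $I_0$ of length one,
$$\int_{I_0\cap\{f\ne0\}}|f|^{1/m}\big(|f^{(j)}|/|f|\big)^{1/j}\le C .$$

*Proof.* For $x\in I_0$ with $f(x)\ne0$, let
$$\rho=\max_{0\le i<m}|f^{(i)}(x)|^{1/(m-i)}\in(0,1],\qquad I_x=(x-\rho/4,\,x+\rho/4).$$
Taylor's formula shows that, on $I_x$ and for every $i<m$,
$$|f^{(i)}-f^{(i)}(x)|\le(e^{1/4}-1)\rho^{m-i}\le\tfrac12\rho^{m-i}.$$
Hence $|f^{(i)}|\le2\rho^{m-i}$ on $I_x$. For an index $i_0$ attaining the maximum, also $|f^{(i_0)}|\ge\frac12\rho^{m-i_0}$ on $I_x$.

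We claim that the integral over $I_x\cap\{f\ne0\}$ is at most $C|I_x|$. If $i_0=0$, the bounds just obtained show that the integrand is at most $C$.

If $i_0\ge1$, Rolle's theorem shows that $f$ takes each value fewer than $m$ times on $I_x$. For each $t>0$, the set $I_x\cap\{|f|<2t\}$ therefore consists of at most $2m$ intervals. Apply (5) on each of them. The integral over $A_t=I_x\cap\{t\le|f|<2t\}$ is then at most $C(t^{1/m}+|A_t|)$. Summing over the powers of two with $t\le2\rho^m$ gives $C(\rho+|I_x|)$, which proves the claim.

Every compact subset of $I_0\cap\{f\ne0\}$ has a minimal finite cover by intervals $I_x$. In such a cover no point lies in three intervals, so the total length is at most $3$. The lemma follows by exhaustion. ∎

On $\{J\ne0\}$, define
$$\Lambda=|J|^{-1/m}+\sum_{1\le j<m}\big(|D^jJ|/|J|\big)^{1/j}.$$
The number $1/\Lambda(x)$ is our step size at $x$.

**Corollary 1.** $\displaystyle\int_{\{J\ne0\}}|J|^{1/m}\Lambda\le C$.

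*Proof.* The first term of $\Lambda$ contributes at most the volume of $K$. Choose finitely many unit vectors $v$ such that no nonzero homogeneous polynomial of degree less than $m$ vanishes at all of them. Then $|D^jJ|\le C\max_v|\partial_v^jJ|$ for $1\le j<m$.

In each chart, multiply $J$ by a cutoff that equals one on $B(0,2r_0)$ and is supported in $B(0,3r_0)$. Divide by a constant so that all derivatives of order at most $m$ are bounded by one. Now apply Lemma 2 on the lines parallel to each $v$, and use Fubini's theorem. ∎

The next lemma is the pointwise rank test. With $h=1/\Lambda$, its hypothesis compares the noise term $\epsilon/h$ with a lower bound for the smallest singular value of $D\Phi$.

**Lemma 3.** There is $c>0$ with the following property. If $J(x)\ne0$ and $\epsilon\Lambda(x)\le c|J(x)|$, then $x$ is $\epsilon$-regular, and every $x'\in S(x)$ satisfies
$$|x'-x|\le \frac{C\epsilon}{|J(x)|},\qquad |J(x')-J(x)|\le\min\Big\{C\epsilon\Lambda(x),\ \tfrac12|J(x)|\Big\}.$$
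Moreover, at all points of $\{J\ne0\}$,
$$0\le R_{p,\epsilon}\le \min\big\{|J|^p,\ C\epsilon|J|^{p-1}\Lambda\big\}. \tag{6}$$

*Proof.* Since $\Lambda$ is bounded below, the closed ball $B=\bar B(x,c_1/\Lambda(x))$ lies in the chart if $c_1$ is small. We have $|D^jJ(x)|\le|J(x)|\Lambda(x)^j$ for $j<m$, and $1\le|J(x)|\Lambda(x)^m$. After decreasing $c_1$, Taylor's formula gives
$$|J(x')-J(x)|\le C|J(x)|\,\Lambda(x)\,|x'-x|\le\tfrac12|J(x)|\qquad(x'\in B). \tag{7}$$
On $B$, the singular values of $D\Phi$ therefore satisfy $\sigma_n\ge|J|/\sigma_1^{n-1}\ge c_2|J(x)|$.

For $|v|_\infty<2\epsilon$, solve $\dot\xi=D\Phi(\xi)^{-1}v$ with $\xi(0)=x$. While the solution is in $B$, its speed is at most $2\sqrt n\,\epsilon/(c_2|J(x)|)$. For small $c$, this is less than the radius of $B$. The solution thus stays in $B$ up to time one, and $s_x(\Phi(x)+v)=\xi(1)$ defines the required section. The two estimates follow from the speed bound and (7).

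The bounds $0\le R_{p,\epsilon}\le|J|^p$ are immediate. Where $\epsilon\Lambda\le c|J|$, the mean value theorem gives $|J|^{p-1}-J_\epsilon^{p-1}\le C|J|^{p-2}\epsilon\Lambda$. Elsewhere, $|J|^p\le c^{-1}\epsilon|J|^{p-1}\Lambda$. This proves (6). ∎

### 3.2 The Optimal Exponent

The following threshold requires no non-degeneracy of $\Phi$.

**Theorem 2.** Let $k\ge2$ be an integer, let $1\le p<\infty$, and put
$$\kappa=\min\Big\{1,\ \frac{p(k-1)}{k}\Big\}.$$
Then $\Delta_p(\epsilon)\le C\epsilon^\kappa$ for all $\epsilon>0$. If $p\ge2$, every $\epsilon$-perturbation satisfies the stronger inequality
$$\|\tilde J\|_p^p\ \ge\ \|J\|_p^p+2^{1-p}\|\tilde J-J\|_p^p-C\epsilon. \tag{8}$$

*Proof.* We show that $E_p(\epsilon)\le C\epsilon^\kappa$ and apply Lemma 1.

Suppose that $p\ge k/(k-1)$, that is, $p-1\ge1/m$. Then (6) gives
$$R_{p,\epsilon}\le C\epsilon|J|^{1/m}\Lambda, \tag{9}$$
and Corollary 1 yields $E_p(\epsilon)\le C\epsilon$.

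Suppose that $p-1<1/m$, and let $h>0$. Use the first bound in (6) where $|J|\le h^m$, and the second elsewhere. Corollary 1 gives
$$E_p(\epsilon)\le C\,h^{m(p-1)}\Big(h^m+\frac{\epsilon}{h}\Big).$$
The choice $h=\epsilon^{1/k}$ yields $E_p(\epsilon)\le C\epsilon^{pm/k}$.

For (8), it suffices to show that $2^{1-p}|b-a|^p$ may be added to the right side of (4) when $p\ge2$. If $b\ge0$, the difference of the two sides of (4) is
$$p(p-1)\int_a^b\theta^{p-2}(b-\theta)\,d\theta\ge|b-a|^p,$$
as one sees by replacing $\theta^{p-2}$ with $(\theta-\min\{a,b\})^{p-2}$. If $b<0$, the difference is $|b|^p+(p-1)a^p\ge2^{1-p}|b-a|^p$. ∎

For $p\ge2$, inequality (8) shows that uniform convergence of the maps, together with convergence of the norms $\|\tilde J\|_p$ to $\|J\|_p$, forces the Jacobians themselves to converge in $L^p$.

When $\kappa=1$, the exponent is optimal by (2). The next theorem covers the remaining cases.

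**Theorem 3.** Let $\mu$ be a positive function on $(0,\infty)$. On every $M$ the following hold.

(a) If $1\le p<k/(k-1)$ and $\mu(\epsilon)=o(\epsilon^{p(k-1)/k})$, then some compactly supported $C^k$ map satisfies $\limsup_{\epsilon\to0}\Delta_p(\epsilon)/\mu(\epsilon)=\infty$.

(b) If $\mu(\epsilon)=O(\epsilon^\alpha)$ for every $\alpha<1$, then some compactly supported $C^\infty$ map satisfies $\limsup_{\epsilon\to0}\Delta_1(\epsilon)/\mu(\epsilon)=\infty$.

*Proof.* Work in a cube $[0,\ell]^n$, $\ell\le1$, inside a chart with $\Omega=dx$. For $i\ge1$, put $k_i=k$ in case (a). In case (b), put $k_i=i+1$ and $p=1$.

Divide $[2^{-i}\ell,2^{1-i}\ell]$ into $N_i$ intervals of equal length $h_i$, and set $\epsilon_i=2^{-i}h_i^{k_i}$. Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$. Let $f_i$ consist of one rescaled copy of $\epsilon_i\beta$ on each of the $N_i$ intervals. For $j\le k_i$, we have $|f_i^{(j)}|\le2^{-i}\|\beta^{(j)}\|_\infty$. Hence $f=\sum_if_i$ is $C^k$ in case (a) and $C^\infty$ in case (b).

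Let $F_1=f(x_1)\chi(x_2,\dots,x_n)$, where $\chi$ is a nonzero bump function on $(0,\ell)^{n-1}$ with $0\le\chi\le1$. For $j\ge2$, let $F_j$ be smooth, compactly supported and equal to $x_j$ near the cube. Then $J=f'\chi$ on the cube, and $J=0$ elsewhere.

Deleting $f_i$ from $f$ is an $\epsilon_i$-perturbation. Therefore
$$\Delta_p(\epsilon_i)\ge \mathrm{const}\cdot2^{-i}(\epsilon_i/h_i)^p=c_i\,\epsilon_i^{\,p(k_i-1)/k_i},$$
where $c_i>0$ does not depend on $N_i$. For $N_i$ large enough, the right side exceeds $i\mu(\epsilon_i)$. ∎

Since the constant in Theorem 2 is uniform, the threshold passes to rectangular Jacobians. For a matrix $A$, let $\Pi(A)$ be the product of its singular values.

**Corollary 2.** Let $\Phi:\mathbb R^d\to\mathbb R^N$ be compactly supported and $C^k$. There is $C$ such that every $C^1$ map $\tilde\Phi$ within uniform distance $\epsilon$ of $\Phi$ satisfies
$$\int\Pi(D\tilde\Phi)^p\ge\int\Pi(D\Phi)^p-C\epsilon^\kappa .$$
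In particular, for $d\le N$ the parametrized area drops by at most $C\epsilon^{1-1/k}$.

*Proof.* Let $d\le N$, and let $P$ be a uniformly distributed $d\times N$ matrix with orthonormal rows. By the singular value decomposition and rotation invariance, $\Pi(A)^p$ is a fixed multiple of $\mathbb E|\det(PA)|^p$. Apply Theorem 2 to $P\Phi$ with noise level $\sqrt N\epsilon$, and average.

If $d>N$, let $P$ be a uniformly distributed $N\times d$ matrix with orthonormal rows. Then $\Pi(A)^p$ is a fixed multiple of $\mathbb E|\det(AP^T)|^p$. Suppose that $\operatorname{supp}\Phi\subset B(0,L)$. Apply Theorem 2 to the maps $z\mapsto\Phi(w+P^Tz)$ with $w\in\ker P$ and $|w|\le L$. Then integrate in $w$ and average. ∎

### 3.3 Exact Constants

Define vector fields $V_i$ by letting $V_iu$ be the Jacobian of $\Phi$ with $F_i$ replaced by $u$. Then $V_iF_j=J\delta_{ij}$. By Stokes' theorem, $\int V_iu=0$ for every compactly supported Lipschitz function $u$. Put
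$$\gamma=\sum_{i=1}^n|V_iJ| .$$

**Theorem 4.** (a) If $\Phi$ is $C^k$ and $k/(k-1)\le p<\infty$, then
$$\lim_{\epsilon\to0}\frac{\Delta_p(\epsilon)}{\epsilon}=p(p-1)\int_{\{J\ne0\}}|J|^{p-2}\gamma\ <\ \infty .$$

(b) Let $M$ be closed, let $\Phi$ be smooth, and let $0$ be a regular value of $J$. Let $\nu$ be the measure $|\Omega/dJ|$ on $\Sigma=\{J=0\}$. Then
$$\lim_{\epsilon\to0}\frac{\Delta_1(\epsilon)}{\epsilon}=2\int_\Sigma\gamma\,d\nu .$$

*Proof.* (a) Fix $x$ with $J(x)\ne0$. For small $\epsilon$, the section $s_x$ is the local inverse of $\Phi$, and $\partial s_x/\partial y_i=V_i/J$. Minimizing over the cube gives
$$J_\epsilon(x)=|J(x)|-\epsilon\,\gamma(x)/|J(x)|+o(\epsilon).$$
Thus $R_{p,\epsilon}/\epsilon\to(p-1)|J|^{p-2}\gamma$ pointwise on $\{J\neq0\}$. By (9) and Corollary 1, the convergence is dominated. The integral in (a) is therefore finite, and Lemma 1 gives the upper bound.

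For the lower bound, take $u=(u_1,\dots,u_n)$ smooth and compactly supported, with $|u_i|\le1$. Then
$$J_{\Phi+\epsilon u}=J+\epsilon\sum_iV_iu_i+O(\epsilon^2).$$
With $\psi=|J|^{p-1}\operatorname{sgn}J$, it follows that
$$\liminf_{\epsilon\to0}\frac{\Delta_p(\epsilon)}{\epsilon}\ge-p\int\psi\sum_iV_iu_i . \tag{10}$$
Replace $\psi$ by the Lipschitz function $(|J|^{p-1}-\tau)_+\operatorname{sgn}J$, integrate by parts, and let $\tau\downarrow0$. The integrability just proved justifies the limit. The right side of (10) thus equals
$$p(p-1)\int_{\{J\ne0\}}|J|^{p-2}\sum_iu_i\,V_iJ .$$
Letting $u_i$ tend to $\operatorname{sgn}(V_iJ)$ almost everywhere proves (a).

(b) Since $\Sigma$ is a null set, (10) holds for $p=1$. By the divergence theorem, its right side is $2\int_\Sigma\sum_iu_iV_iJ\,d\nu$. This gives the lower bound.

For the upper bound, fix $0<\eta<1$. We claim that, for small $\epsilon$, every $x$ with
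$$J(x)^2\ge2(1+\eta)(\gamma(x)+2\eta)\,\epsilon \tag{11}$$
is $\epsilon$-regular. For $|v|_\infty<(1+\eta)\epsilon$, follow the solution of $\dot\xi=\sum_iv_iV_i/J$ from $x$ for time at most one. Along it,
$$\Big|\frac{d}{dt}J(\xi)^2\Big|\le2(1+\eta)\,\epsilon\,\gamma(\xi).$$
As long as $J(\xi)^2\ge\eta\epsilon$, the speed is $O(\sqrt{\epsilon/\eta})$. Hence $\gamma(\xi)\le\gamma(x)+\eta$ for small $\epsilon$, uniformly in $x$. Together with (11), this gives $J(\xi)^2\ge2\eta\epsilon$. The solution therefore exists up to time one and defines the required section.

Consequently, $E_1(\epsilon)$ is at most the integral of $|J|$ over the set where (11) fails. This set shrinks to $\Sigma$. Use $J$ as a transversal coordinate near $\Sigma$, and note that $\int_{-a}^a|\theta|\,d\theta=a^2$. We obtain
$$\limsup_{\epsilon\to0}\frac{E_1(\epsilon)}{\epsilon}\le2(1+\eta)\int_\Sigma(\gamma+2\eta)\,d\nu .$$
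Let $\eta\to0$ and apply Lemma 1. ∎

We can now answer the question of Section 2.

**Corollary 3.** Let $F,G$ be smooth and compactly supported on a symplectic surface, with $H=\{F,G\}\not\equiv0$.

(a) For $1<p<\infty$, the bound $D_p(\epsilon)\le\mathrm{const}\cdot\epsilon^\kappa$ holds with $\kappa=1$, and
$$\lim_{\epsilon\to0}\frac{D_p(\epsilon)}{\epsilon}=\frac{p-1}{\|H\|_p^{p-1}}\int_{\{H\ne0\}}|H|^{p-2}\Big(|\{F,H\}|+|\{G,H\}|\Big)\in(0,\infty).$$

(b) For $p=1$, the bound holds with every $\kappa\in(0,1)$. On every surface there is a smooth pair for which it fails with $\kappa=1$.

(c) If the surface is closed and $0$ is a regular value of $H$, then
$$\lim_{\epsilon\to0}\frac{D_1(\epsilon)}{\epsilon}=2\int_{\{H=0\}}\big(|dF|+|dG|\big).$$

*Proof.* Here $\gamma=|\{F,H\}|+|\{G,H\}|$. Part (a) follows from (1), (2) and Theorems 2 and 4(a), with $k$ large. Part (b) follows from Theorem 2 with $k$ large, and from Theorem 3(b) with $\mu(\epsilon)=\epsilon$. Part (c) is Theorem 4(b), because $\gamma\,d\nu=|dF|+|dG|$ along $\Sigma$. ∎

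### 3.4 Large Exponents

The following theorem connects the linear law with the $2/3$-law. Its hypothesis is generic. For $n=2$, the endpoint $p=\infty$ recovers the rate of Buhovsky (2010).

**Theorem 5.** Let $\Phi$ be smooth with $J\not\equiv0$, and assume that all global maxima of $|J|$ are non-degenerate. There are $c,C,\epsilon_0>0$, depending on $\Phi$ but not on $p$, such that
$$c\min\{\sqrt p\,\epsilon,\ \epsilon^{2/3}\}\le D_p(\epsilon)\le C\min\{\sqrt p\,\epsilon,\ \epsilon^{2/3}\}$$
for all $2\le p\le\infty$ and $0<\epsilon\le\epsilon_0$.

*Proof.* Rescale $\Omega$ so that $\max|J|=1$. Put $g=1-|J|$ and $Z(q)=\int|J|^q$. On $K$, the function $g$ is comparable to the squared distance from the finite set of maxima. Hence $|dJ|\le C\sqrt g$, and for $q\ge1$ and $\alpha\in\{0,\frac12,1\}$,
$$Z(q)\ge cq^{-n/2},\qquad\int_Ke^{-qg}g^\alpha\le Cq^{-n/2-\alpha}. \tag{12}$$
In particular, $c\le\|J\|_p\le C$ for all $p$.

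*Upper bound.* Let $q=\min\{p,\epsilon^{-2/3}\}\ge2$. The mean value theorem gives $R_{q,\epsilon}\le q|J|^{q-2}R_{2,\epsilon}$.

Where $|J|\ge\frac12$, Lemma 3 shows that sheets exist and have diameter at most $C\epsilon$. There we have $R_{2,\epsilon}\le C\epsilon(\sqrt g+\epsilon)$. The region $|J|<\frac12$ contributes at most $q2^{2-q}E_2(\epsilon)\le Cq2^{-q}\epsilon$ to $E_q(\epsilon)$.

Since $q\epsilon^2\le\sqrt q\,\epsilon$, the bounds (12) yield $E_q(\epsilon)\le C\sqrt q\,\epsilon\,Z(q)$. Let $p'$ be the exponent conjugate to $p$. By (3) with exponent $q$ and Hölder's inequality,
$$\|\tilde J\|_p\;Z\big((q-1)p'\big)^{1/p'}\ge(1-C\sqrt q\,\epsilon)\,Z(q).$$
If $p=q$, this says that $\|\tilde J\|_p\ge(1-C\sqrt p\,\epsilon)\|J\|_p$.

If $p>q$, then $q=\epsilon^{-2/3}$, and (12) gives
$$Z\big((q-1)p'\big)\le Z(q-1)=Z(q)+\int|J|^{q-1}g\le(1+C/q)\,Z(q).$$
Since $Z(q)^{1/p}\ge\|J\|_p$, we obtain $\|\tilde J\|_p\ge(1-C\epsilon^{2/3})\|J\|_p$.

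*Lower bound.* At each maximum, $V_1F_1=J\ne0$, so there are centered coordinates in which $V_1=\partial_1$. Fix $\chi\in C_c^\infty(\mathbb R^n)$ with $\partial_1\chi=-1$ on the unit ball. For small $r$, let
$$u=a\,r^3\chi(x/r)\operatorname{sgn}J$$
near each maximum, and $u=0$ elsewhere. Replacing $F_1$ by $F_1+\lambda u$ changes the Jacobian to $J+\lambda V_1u$.

On the balls $|x|\le r$, we have $|J+V_1u|=1-g-ar^2$. On the rest of $K$, we have $g\ge cr^2$ and $|V_1u|\le Car^2$. For a small fixed $a>0$, it follows that $|u|\le r^3$ and
$$|J+V_1u|\le1-g/2-ar^2\quad\text{on }K.$$
By (12), $\|J+V_1u\|_p\le C^{1/p}e^{-ar^2}\|J\|_p$. Hence there is a constant $C_0$ such that
$$\|J+V_1u\|_p\le\|J\|_p-cr^2\qquad\text{whenever }pr^2\ge C_0 .$$

If $p$ exceeds a fixed $p_0$, we may take $r=\max\{\epsilon^{1/3},\sqrt{C_0/p}\}$ and $\lambda=\epsilon/r^3\le1$. Then $|\lambda u|\le\epsilon$, and convexity of the norm gives $D_p(\epsilon)\ge c\lambda r^2=c\epsilon/r$. This is the claimed bound. For $p\le p_0$, use (2). ∎

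## 4 Examples

Table 1 evaluates Theorem 4 in closed form for three test cases. The sphere is the unit sphere with its area form, and $A_p=\int_0^{2\pi}|\cos\theta|^p\,d\theta$.

| | Surface | $(F,G)$ | $p$ | $\lVert J\rVert_p^p$ | $\lim\Delta_p(\epsilon)/\epsilon$ |
|---|---|---|---|---|---|
| a) | $S^2$ | $(x,y)$ | $1$ | $2\pi$ | $16$ |
| b) | $S^2$ | $(x,y)$ | $2$ | $4\pi/3$ | $8\pi$ |
| c) | $(\mathbb R/2\pi\mathbb Z)^2$ | $(\sin x,\sin y)$ | $1<p<\infty$ | $A_p^2$ | $8pA_p$ |

*Table 1: Exact first-order losses.*

In a) and b), $J=z$ and $\gamma=|x|+|y|$. In b), rescaling both functions by $1-\epsilon$ loses only $16\pi\epsilon/3$ to first order, which is two thirds of the worst case. In c), $J=\cos x\cos y$ and $\gamma=|\sin x|\cos^2y+\cos^2x\,|\sin y|$. The zero set of $J$ has crossings in this case, which Theorem 4(a) permits.

## 5 Discussion

The thresholds are one-sided, because oscillating noise can make $\|\tilde J\|_p$ arbitrarily large. This parallels the observation of Hauger et al. (2024) that full rank is easier to certify than rank deficiency.

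The Jacobian is nonlinear in the noise, and nothing bounds the derivatives of the noise. Nevertheless, Theorem 4 shows that the worst loss agrees to first order with the linearized problem. Theorem 3 shows how the linear rate fails when $p(k-1)<k$: the map can carry many small folds, which the noise removes entirely.

Our results have two limitations. For $p=1$ and a degenerate zero set, we determine the optimal modulus over the smooth class, but not the asymptotics of each individual pair. We also do not treat Poisson brackets on symplectic manifolds of dimension at least four, where the bracket is not a determinant. Semicontinuity itself in that setting is a separate question of Samvelyan and Zapolsky (2016, Question 1.5).

## 6 Conclusion

We determined the modulus of semicontinuity of the $L^p$-norm of the Poisson bracket on surfaces, and of Jacobians in all dimensions. For smooth maps it is linear with an explicit constant when $1<p<\infty$, and it is $\epsilon^{1-o(1)}$ when $p=1$. For $C^k$ maps the optimal exponent is $\min\{1,p(k-1)/k\}$.

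## References

L. Buhovsky. The 2/3-convergence rate for the Poisson bracket. *Geom. Funct. Anal.* 19(6):1620–1649, 2010.

F. Cardin and C. Viterbo. Commuting Hamiltonians and Hamilton–Jacobi multi-time equations. *Duke Math. J.* 144(2):235–284, 2008.

F. Colombini, E. Jannelli and S. Spagnolo. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)* 10:291–312, 1983.

M. Entov and L. Polterovich. $C^0$-rigidity of Poisson brackets. *Contemp. Math.* 512:25–32, 2010.

H. Federer. *Geometric Measure Theory.* Springer, 1969.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75:4673–4674, 1978.

M. Ghisi and M. Gobbino. Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* 12:1001–1021, 2013.

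H. Hauger, P. Scholl and G. Kutyniok. Robust identifiability for symbolic recovery of differential equations. arXiv:2410.09938, 2024.

K. Samvelyan and F. Zapolsky. Rigidity of the $L^p$-norm of the Poisson bracket on surfaces. arXiv:1609.08891, 2016.

F. Zapolsky. Quasi-states and the Poisson bracket on surfaces. *J. Mod. Dyn.* 1(3):465–475, 2007.
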